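# When Do Overfitted Gaussian Mixtures Empty Their Extra Components?

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal likelihood of an overfitted mixture is governed by its learning coefficient, which takes the place of half the parameter count in the Bayesian information criterion. For Gaussian mixtures with unknown means and variances, model selection has had to rely on an upper bound that is linear in the number $q$ of redundant components. We determine the coefficient exactly for univariate data. With $r$ true components and a symmetric Dirichlet($\alpha$) prior on the weights, it equals $\frac12(3r-1+\min\{\alpha q,g(q)\})$, where $g$ is explicit and $g(q)\sim\sqrt{6q}$. The posterior empties the redundant components when $\alpha<g(q)/q$, and merges all of them with one true component when $\alpha>g(q)/q$. This threshold lies below the Rousseau–Mengersen value for strongly identifiable mixtures as soon as $q\ge2$, and it tends to zero. In dimension $N$, we show that the coefficient has order $q^{N/(N+1)}$ and that the classical threshold again fails.

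## 1 Introduction

The number of components of a mixture is rarely known in advance. A Bayesian can compare marginal likelihoods across model sizes, or fit one large model and let the posterior discard what it does not need. Both approaches depend on how a mixture behaves when it has too many components. Such a model is singular, and the Laplace approximation does not apply. Its complexity is measured by the *learning coefficient* $\lambda$, also called the real log canonical threshold (Watanabe, 2009).

For strongly identifiable families with $d$ parameters per component, Rousseau & Mengersen (2011) showed that a Dirichlet($\alpha$) prior empties the redundant components when $\alpha<d/2$. This rule has guided the choice of priors for Gaussian mixtures (van Havre et al., 2015; Malsiner-Walli et al., 2016). However, Gaussians with unknown variances are not strongly identifiable. The heat equation allows a spread in the means to be offset by a decrease in the variances. For this family, the singular BIC of Drton & Plummer (2017) uses an upper bound in place of the unknown $\lambda$. This leaves two questions: *what is the learning coefficient of a Gaussian mixture, and for which $\alpha$ are the extra components emptied?*

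We answer both for univariate data. A cluster of redundant components can match many moments of a single Gaussian while remaining fairly spread out. These configurations carry far more prior mass than the linear bound suggests. The main work is to prove that no other configuration carries more.

> With $q$ redundant components, the emptying threshold is of order $q^{-1/2}$.

**Contributions**

1. We find the exact learning coefficient of univariate Gaussian mixtures with unknown variances, for all true and fitted orders and all $\alpha>0$.
2. We locate the transition between emptying and merging, and describe the posterior on each side.
3. In every dimension, we find the order of growth of the learning coefficient and show that the $d/2$ rule fails.

## 2 Background

### 2.1 Overfitted Mixtures

Yamazaki & Watanabe (2003) bounded the learning coefficient of a general mixture by a linear function of the number of components. Aoyagi (2010) studied univariate normal mixtures with known variance through Vandermonde matrix type singularities, and Sato & Watanabe (2019) treated Poisson mixtures. More recent work gives upper bounds for three-layer networks (Kurumadani, 2026) and exact computations for two-dimensional singular models (Sergeant-Perthuis et al., 2026).

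For univariate Gaussians with unknown variances, the best general estimate we know of comes from emptying or duplicating components, as in Rousseau & Mengersen (2011):
$$2\lambda\le 3r-1+q\min\{\alpha,1\}.\tag{1}$$
Ho & Nguyen (2016) showed that the heat equation slows parameter estimation in this model, at a rate set by the solvability of a polynomial system. Those rates depend on the worst parameters compatible with the data. The marginal likelihood depends on the *volume* of such parameters.

### 2.2 Gaussian Mixtures

Let $\varphi_\theta$ be the Gaussian density on $\mathbb R^N$ with mean and covariance $\theta=(\mu,v)$. A component has $d=N(N+3)/2$ parameters, and ranges over a compact set $\Theta$ on which $v$ is positive definite. The model with $K$ components is
$$p_w=\sum_{\ell=1}^K a_\ell\varphi_{\theta_\ell},\qquad w=(a,\theta_1,\dots,\theta_K).$$

**Assumption 1.**

1. The observations $X_1,\dots,X_n$ are i.i.d. from $p_0=\sum_{i=1}^r a_i^0\varphi_{\theta_i^0}$. The weights $a_i^0$ are positive, the $\theta_i^0$ are distinct interior points of $\Theta$, and $q=K-r\ge0$.
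2. Under the prior $\Pi$, the weights are Dirichlet$(\alpha,\dots,\alpha)$. Independently, the $\theta_\ell$ are i.i.d. with a bounded density on $\Theta$ that is bounded away from zero near each $\theta_i^0$.

**Heat Polynomials.** The moments $h_j(\theta)$ of $\varphi_\theta$ are given by
$$\exp\left(\mu^\top z+\tfrac12z^\top vz\right)=\sum_j h_j(\mu,v)\frac{z^j}{j!},\tag{2}$$
where $j$ is a multi-index if $N>1$. This defines $h_j$ even when $v$ is not positive. For $N=1$, the first four are $1$, $\mu$, $\mu^2+v$ and $\mu^3+3\mu v$, and $h_j(\mu,-1)$ is the Hermite polynomial $\mathrm{He}_j(\mu)$.

### 2.3 Bayes Free Energy

For a set $E$ of parameters, let
$$Z_n(E)=\int_E\prod_{i=1}^n\frac{p_w(X_i)}{p_0(X_i)}\,\Pi(dw),$$
and write $Z_n$ for the integral over all parameters. The posterior probability of $E$ is $Z_n(E)/Z_n$. The normalized **Bayes free energy** is $F_n=-\log Z_n$. The **learning coefficient** is
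$$\lambda=\lim_{\epsilon\to0}\frac{\log\Pi\big(\mathrm{KL}(p_0\|p_w)\le\epsilon\big)}{\log\epsilon}.\tag{3}$$
We prove the relation between $F_n$ and $\lambda$ directly, so no analyticity condition on the likelihood ratio is required.

## 3 Theory

Define
$$g(q)=\min_{k\in\{3,4,\dots\}}\frac{6q+(k-2)(k-3)}{2k},\qquad \alpha_c(q)=\frac{g(q)}q,$$
with $\alpha_c(0)=\infty$. The minimum is attained at $k(q)$, the largest integer $k$ with $k(k-1)\le6(q+1)$.

**Theorem 1.** *Let $N=1$. Under Assumption 1, the limit (3) exists and*
$$\lambda=\frac{3r-1+\min\{\alpha q,\ g(q)\}}2 .$$
*Moreover, $F_n=\lambda\log n+o_P(\log n)$. If $\alpha<\alpha_c(q)$, the remainder is $O_P(1)$.*

The proof is in Appendix A. We have $g(q)=\sqrt{6(q+1)}-5/2+O(q^{-1/2})$. Hence, for any fixed $\alpha$, the bound (1) has the wrong order of growth.

| $q$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|---|
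| $k(q)$ | 4 | 4 | 5 | 6 | 6 | 8 | 11 | 18 |
| $g(q)$ | 1 | 7/4 | 12/5 | 3 | 7/2 | 45/8 | 96/11 | 15 |
| $\alpha_c(q)$ | 1 | 0.875 | 0.8 | 0.75 | 0.7 | 0.563 | 0.436 | 0.3 |

*Table 1. The cost of merging and the emptying threshold. The $d/2$ rule would give the threshold 1 in every column.*

### 3.1 Emptying and Merging

The two terms of the minimum correspond to different posteriors.

**Theorem 2 (Phase Transition).** *Let $N=1$ and $q\ge1$, and take Assumption 1. In each case below, the posterior probability of the stated event tends to one in probability.*

1. *Let $\alpha<\alpha_c(q)$ and $M_n\to\infty$. The $q$ smallest weights all lie in $[M_n^{-1}n^{-1/2},\,M_nn^{-1/2}]$.*
2. *Let $\alpha>\alpha_c(q)$ and $\epsilon>0$. Every weight exceeds $n^{-\epsilon}$. Moreover, $q+1$ fitted components lie within $\epsilon$ of one true component, and the other $r-1$ lie within $\epsilon$ of the other true components, one each.*

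The proof is in Appendix B. In particular, for every fixed $\alpha>0$, a sufficiently overfitted mixture is in the merging phase.

### 3.2 Higher Dimensions

Let $\lambda^-$ and $\lambda^+$ be the lower and upper limits in (3). We say that *emptying fails* if, for some $\epsilon>0$, the posterior probability that the $q$ smallest weights sum to at most $n^{-1/2+\epsilon}$ tends to zero in probability.

**Theorem 3.** *Fix $N$, $r$ and $\alpha$, and take Assumption 1.*

1. *There are $c,C>0$ such that, for all sufficiently large $q$, emptying fails and*
$$c\,q^{N/(N+1)}\le\lambda^-\le\lambda^+\le C\,q^{N/(N+1)}.$$
2. *Suppose $q>(N+1)(N+2)/6$. Then*
$$\alpha_*:=\frac{N(N+2)}4+\frac{N(N+1)(N+2)}{24q}<\frac d2,$$
*and emptying fails if $\alpha>\alpha_*$.*

The proof is in Appendix C. For bivariate data, three redundant components already break the $d/2$ rule.

### 3.3 Origin of the Formula

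Let $N=1$ and $t=n^{-1/2}$. Place $q+1$ components near one true component, with means within $\rho=t^{1/k}$ of it and variances within $\rho^2$. This has prior mass of order $\rho^{3(q+1)}$. The $j$th local moment is then of order $\rho^j$, so only those with $j<k$ need to be tuned, at a cost of $t/\rho^j$ each. Optimizing over $k$ gives the mass $t^{2+g(q)}$.

For the matching upper bound, we integrate out the weights in Fourier space. This leaves an integral over linear combinations of heat polynomials, similar to the singular integral in Tarry's problem (Arkhipov et al., 2004). Two facts control it. Each such combination has a bounded number of singular zeros. Also, the heaviest fitted component and the true component enter with opposite signs, so together they contribute a squared modulus to which Plancherel's theorem applies.

## 4 Practical Consideration

**Model Selection.** For univariate data, the log Bayes factor of $r$ components against $r+q$ is $\frac12\min\{\alpha q,g(q)\}\log n+o_P(\log n)$. Under the uniform prior with ten redundant components, the leading term is about $2.81\log n$, whereas (1) suggests $5\log n$. Theorem 1 can be substituted directly for the bound used in the singular BIC.

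**Choice of Prior.** The threshold decreases in $q$, and $g(q)\ge\sqrt{6(q+1)}-5/2$. A univariate model with $K\ge2$ components therefore empties its redundant components, for every true order $r<K$, whenever
$$\alpha<\frac{\sqrt{6K}-5/2}{K-1}.$$
This supports the very small values of $\alpha$ used in sparse finite mixtures. The choice $\alpha=1/2$ is in the merging phase once $q\ge15$.

## 5 Conclusion

Unknown variances change the complexity of an overfitted Gaussian mixture. Redundant components can cancel each other's moments, and the cost per component falls as more are added. For univariate data, we have computed the resulting learning coefficient and the exact point at which merging overtakes emptying.

**Limitations & Future Work.** For $N\ge2$, we determine only the order of the coefficient. We assume a compact component space and keep $K$ fixed as $n\to\infty$. We do not identify the $\log\log n$ term for $\alpha\ge\alpha_c$, or the posterior at $\alpha=\alpha_c$.

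## A Learning Coefficient

Section A.1 splits the mixture into clusters. Sections A.2 and A.3 bound the volume of one cluster, and Section A.4 combines these bounds. Section A.5 gives the matching lower bound, and Section A.6 passes from prior mass to free energy. Theorem 1 is proved in Section A.7. Sections A.1, A.5 and A.6 hold in every dimension; the others take $N=1$.

The constants in $\lesssim$ may depend on the model, the truth and fixed auxiliary parameters such as $J$ and $\eta$. They never depend on $t,u,\rho,n$ or the polynomial $Q$.

The expression minimized in $g(q)$ equals $3(q+1)/k+(k-5)/2$. Comparing consecutive terms shows that $k=k(q)$ is a minimizer. From $k(k-1)\le6(q+1)<k(k+1)$ we get
$$k-3\le g(q)\le k-2,\qquad\text{and}\qquad 4\le k\le2(q+1)\ \text{ if }q\ge1.\tag{4}$$
For fixed $k\ge4$, the minimized expression divided by $q$ is strictly decreasing in $q$. Hence $\alpha_c$ is strictly decreasing, and $\alpha_c(1)=1$.

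### A.1 Local Moments

Let $\Delta_D(w)=\max_{|j|\le D}|\int x^j(p_w-p_0)\,dx|$. Moments are uniformly bounded over $\Theta$, so Cauchy–Schwarz gives
$$\Delta_D(w)\lesssim\|\sqrt{p_w}-\sqrt{p_0}\|_2\le\mathrm{KL}(p_0\|p_w)^{1/2}.\tag{5}$$

Fix $\bar\theta\in\Theta^K$. List the distinct points among the $\theta_i^0$ and the $\bar\theta_\ell$ as $\zeta_1,\dots,\zeta_L$, with $\zeta_i=\theta_i^0$ for $i\le r$. Put $a_i^0=0$ for $i>r$. Define the clusters $I_i=\{\ell:\bar\theta_\ell=\zeta_i\}$ and the local moments
$$M_{i,j}(w)=\sum_{\ell\in I_i}a_\ell h_j(\theta_\ell-\zeta_i)-a_i^0\mathbf 1\{j=0\}.$$
The next proof uses Hilbert's basis theorem to reduce to finitely many moments, as in Belkin & Sinha (2010).

**Lemma 1 (Separation).** *For every sufficiently large $J$ and every $\bar\theta$, there are an integer $D$ and a neighbourhood of $\bar\theta$ on which, for all weights,*
$$M:=\max_{i\le L,\ |j|\le J}|M_{i,j}|\lesssim\Delta_D .$$

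*Proof.* The vectors $V_j=(h_j(\xi_1),\dots,h_j(\xi_K))$ with $|j|\ge1$ generate a submodule of $\mathbb R[\xi_1,\dots,\xi_K]^K$. For large $J$, it is generated by those with $|j|\le J$. Give means degree one and covariances degree two, so that $V_j$ is homogeneous of degree $|j|$. Taking homogeneous parts, for $|j|>J$ we have
$$V_j=\sum_{1\le|j'|\le J}A_{jj'}(\xi)V_{j'},$$
where $A_{jj'}$ is homogeneous of positive degree and so vanishes at zero. Set $\xi_\ell=\theta_\ell-\zeta_i$ for $\ell\in I_i$ and $\xi_\ell=0$ otherwise, and take the inner product with $a$. For each fixed $j$ with $|j|>J$, this gives $|M_{i,j}|\le o(1)M$ as $\theta\to\bar\theta$, uniformly in $a$.

Write $E_i(z)$ for the function (2) at $\zeta_i$. Then
$$\int e^{z^\top x}(p_w-p_0)\,dx=\sum_{i}E_i(z)\sum_jM_{i,j}\frac{z^j}{j!}.$$
The functions $z^jE_i(z)$ with $|j|\le J$ are linearly independent, as one sees by comparing growth along generic rays. So are their Taylor polynomials of some finite order $D$. The terms with $|j|\le J$ thus contribute at least $cM$ to the largest Taylor coefficient of order at most $D$. The remaining terms contribute $o(1)M$. ∎

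### A.2 Small Values of Heat Polynomials

Fix $J\ge3$ and let $\mathcal P=\mathrm{span}(h_0,\dots,h_J)$, with Lebesgue measure on the coefficients. By (2), translations of $\theta$ act on $\mathcal P$ by triangular matrices with unit diagonal, and $h_j(\rho\mu,\rho^2v)=\rho^jh_j(\mu,v)$.

For $\xi\in\mathbb R^2$, expand $Q\in\mathcal P$ as $Q(\theta)=\sum_jc_jh_j(\theta-\xi)$, and define
$$\|Q\|_{\xi,\rho}=\max_j\rho^j|c_j|,\qquad B(\xi,\rho)=\xi+[-\rho,\rho]\times[-\rho^2,\rho^2].$$
By scaling, $\|Q\|_{\xi,\rho}\lesssim\|Q\|_{\xi',\rho}$ whenever $\xi'\in B(\xi,\rho)$. Let $B=B(0,1)$ and
$$m_\rho(Q)=\min_{\xi\in[-2,2]^2}\|Q\|_{\xi,\rho}.$$
The next proof is an iterated covering argument of the kind used for singular sets of elliptic equations (Han et al., 1998).

**Lemma 2.** *Let $\alpha,\eta\in(0,1)$. There is $\rho_0\in(0,1/2]$ such that every nonzero $Q\in\mathcal P$ satisfies*
$$\int_B|Q|^{-\alpha}\,d\theta\lesssim\sum_{\rho\in\{1,\rho_0,\rho_0^2,\dots\}}\rho^{3-\eta}\,m_\rho(Q)^{-\alpha}.$$

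*Proof.* We first show that $\mathrm{Sing}(Q)=\{Q=\partial_\mu Q=0\}$ has at most $J^3$ points. Let $ch_j$ be the highest nonzero term of $Q$. The set is empty if $j\le1$. Otherwise, $Q(\cdot,v)$ has degree $j$ and leading coefficient $c$ for every $v$, and
$$s^{-j}Q(s\mu,-s^2)\to c\,\mathrm{He}_j(\mu)\qquad(s\to\infty).$$
Hermite polynomials have simple roots. So the resultant of $Q$ and $\partial_\mu Q$ with respect to $\mu$ is a nonzero polynomial in $v$, of degree at most $J^2$. Each of its roots yields at most $J$ singular points.

Choose $\rho_0\le1/2$ with $J^3\le\rho_0^{-\eta}$. Suppose $\|Q\|_{0,1}=1$, and remove from $B$ the interiors of the boxes $B(\xi,\rho_0)$ with $\xi\in\mathrm{Sing}(Q)\cap B$. On the compact remainder, $|Q|+|\partial_\mu Q|$ is bounded away from zero, and this persists for nearby polynomials. The unit sphere of $\mathcal P$ is compact. Hence there is a single $c>0$ such that every normalized $Q$ satisfies $|Q|+|\partial_\mu Q|\ge c$ on $B$, outside at most $J^3$ boxes of radius $\rho_0$ centred in $B$.

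On this remainder, $|Q|\le y<c/2$ implies $|\partial_\mu Q|\ge c/2$. For fixed $v$, such values of $\mu$ have measure at most $4Jy/c$. Since $\alpha<1$, the integral of $|Q|^{-\alpha}$ over the remainder is uniformly bounded.

Now translate and rescale. For any nonzero $Q$ and any box $B(\xi,\rho)$, we can remove at most $J^3$ boxes of radius $\rho\rho_0$, centred in it, so that the integral over the rest is $\lesssim\rho^3\|Q\|_{\xi,\rho}^{-\alpha}$. Start with $B$ and repeat this in every removed box. There are at most $\rho^{-\eta}$ boxes of radius $\rho$, and all centres lie in $[-2,2]^2$. The total area of these boxes tends to zero with $\rho$, so the remainders cover almost all of $B$. Summing over them proves the claim. ∎

Fix $c_*\in(0,1)$ and let $U=[c_*,4]\times B$. For $A\subset U$ and $P\in\mathcal P$, put
$$\psi_A(P)=\int_Ae^{\mathrm ibP(\theta)}\,db\,d\theta .$$
On the polynomials with coefficients in $[-1,1]$, define the measure
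$$\nu_t(dQ)=t^{-3}|\psi_U(Q/t)|^2\,dQ .$$

**Lemma 3.** *The total mass of $\nu_t$ is bounded uniformly in $t>0$. For $\eta\in(0,1)$, $u,\rho\in(0,1]$ and $2\le k\le J$,*
$$\nu_t(m_\rho\le u)\lesssim u^{-\eta}\prod_{j=3}^k\frac u{\rho^j}.$$

*Proof.* Fix $\xi\in[-2,2]^2$ and use the coefficients $c_j$ of $Q$ at $\xi$ as coordinates. This change has determinant one, and the $c_j$ are bounded on the support of $\nu_t$. Write $(\mu,v)=\theta-\xi$.

The map $(b,\theta)\mapsto b\,(1,\mu,\mu^2+v)$ is injective with Jacobian $b^2$. For fixed $c_3,\dots,c_J$, the function $\psi_A(Q/t)$ is therefore the Fourier transform, at $(c_0,c_1,c_2)/t$, of a function of modulus $b^{-2}$ on the image of $A$. Plancherel's theorem gives
$$t^{-3}\int_{\mathbb R^3}|\psi_A(Q/t)|^2\,dc_0\,dc_1\,dc_2\lesssim|A|.\tag{6}$$
Taking $A=U$ bounds the total mass, which also settles $k=2$.

Next consider the map
$$(b,\theta)\mapsto(y_1,y_2,y_3)=b\,(\mu,\ \mu^2+v,\ \mu^3+3\mu v).$$
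Its Jacobian is $b^2T$, where $T=\mu(\mu^2-3v)$. It is at most two-to-one on $\{\mu\ne0\}$, because $y_3b^2-3y_1y_2b+2y_1^3=0$. Plancherel's theorem now gives, for fixed $c_0,c_4,\dots,c_J$,
$$t^{-3}\int_{\mathbb R^3}|\psi_A(Q/t)|^2\,dc_1\,dc_2\,dc_3\lesssim\int_A\frac{db\,d\theta}{|T|}.\tag{7}$$

Let $k\ge3$. The event $\|Q\|_{\xi,\rho}\le Cu$ forces $|c_0|\le Cu$ and $|c_j|\le Cu\rho^{-j}$ for $4\le j\le k$. Take $A=\{|T|<u\}\cap U$, and use $|\psi_U|^2\le2|\psi_A|^2+2|\psi_{U\setminus A}|^2$. For the first term, apply (6) and integrate $c_3$ over its bounded range. For the second, apply (7) and integrate $c_0$ over $[-Cu,Cu]$. Integrating the remaining coefficients yields
$$\nu_t(\|Q\|_{\xi,\rho}\le Cu)\lesssim\Big(\int_B\min\{1,u/|T|\}\,d\theta\Big)\prod_{j=4}^k\frac u{\rho^j}\lesssim u^{1-\eta}\prod_{j=4}^k\frac u{\rho^j}.$$
The last step uses the local integrability of $|T|^{-(1-\eta)}$, which follows by integrating first in $v$ and then in $\mu$.

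Finally, cover $[-2,2]^2$ by $O(\rho^{-3})$ boxes $B(\xi,\rho)$ centred in it. If $m_\rho(Q)\le u$, then $\|Q\|_{\xi,\rho}\le Cu$ at one of their centres. A union bound completes the proof. ∎

### A.3 Volume of a Cluster

Let $\Phi=(h_0,\dots,h_J)$ and fix $b_*\in[c_*,2]$. Consider
$$b_0\in[c_*,2],\qquad b_1,\dots,b_q\in[0,2],\qquad \xi_0,\dots,\xi_q\in[-\tfrac12,\tfrac12]^2,$$
with the measure $db_0\prod_{\ell\ge1}b_\ell^{\alpha-1}db_\ell\prod_{\ell\ge0}d\xi_\ell$. Let $\mathcal V_q(t)$ be the measure of the set where
$$\Big\|\sum_{\ell=0}^qb_\ell\Phi(\xi_\ell)-b_*\Phi(0)\Big\|_\infty\le t.$$

**Lemma 4 (Cluster Volume).** *Let $J\ge k(q)$ and $t\le1$. If $\alpha<\alpha_c(q)$, then $\mathcal V_q(t)\lesssim t^{3+\alpha q}$. For every $\alpha>0$ and $\eta>0$,*
$$\mathcal V_q(t)\lesssim t^{3+\min\{\alpha q,g(q)\}-\eta}.$$

*Proof.* On $[0,2]$ we have $b^{\alpha-1}\lesssim b^{\alpha'-1}$ for $\alpha'\le\alpha$. So the second claim follows from the first, and we assume $\alpha<\alpha_c(q)$.

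*Step 1: average over the target.* For $s\in[1,2]$ and $\omega\in[-\frac12,\frac12]^2$, replace each $(b_\ell,\xi_\ell)$ by $(sb_\ell,\xi_\ell+\omega)$. This does not decrease the measure. In the new variables, with $(b',\theta')=(sb_*,\omega)$,
$$\Big\|b_0\Phi(\theta_0)-b'\Phi(\theta')+\sum_{\ell=1}^qb_\ell\Phi(\theta_\ell)\Big\|_\infty\le Ct.\tag{8}$$
Integrate over $(s,\omega)$ and enlarge the domains. Up to a constant, $\mathcal V_q(t)$ is at most the measure of (8) under the following product measure. The pairs $(b_0,\theta_0)$ and $(b',\theta')$ have Lebesgue measure on $U$. Every other pair has the measure $b^{\alpha-1}e^{-b}\,db\,d\theta$ on $(0,\infty)\times B$.

*Step 2: pass to Fourier space.* We use the inequality of Esseen (1966), which follows by integrating a product of Fejér kernels: any finite measure $\sigma$ on $\mathbb R^m$ satisfies
$$\sigma([-Ct,Ct]^m)\lesssim t^m\int_{[-1/t,1/t]^m}|\hat\sigma(p)|\,dp.\tag{9}$$
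Let $\sigma$ be the image of the product measure under the vector in (8), and write $P=\sum_jp_jh_j$. Then
$$\hat\sigma(p)=|\psi_U(P)|^2\Big(\Gamma(\alpha)\int_B(1-\mathrm iP(\theta))^{-\alpha}\,d\theta\Big)^q.$$
Use $|1-\mathrm iP|\ge|P|$ and substitute $P=Q/t$. This gives
$$\mathcal V_q(t)\lesssim t^{3+\alpha q}\int f^q\,d\nu_t,\qquad f(Q)=\int_B|Q|^{-\alpha}\,d\theta.$$

*Step 3: bound the integral uniformly in $t$.* For $q=0$ this is Lemma 3. Let $q\ge1$, so that $\alpha<1$. Write $g=g(q)$ and $k=k(q)$. By (4), $\vartheta=g-(k-3)$ lies in $[0,1]$. The definition of $g$ gives
$$\sum_{j=3}^{k-1}j+\vartheta k=kg-\frac{(k-2)(k-3)}2=3q.$$
Take the geometric mean of the bounds in Lemma 3 for $k-1$ and $k$, with weights $1-\vartheta$ and $\vartheta$. Together with the bound on the total mass, this yields, for small $\eta$,
$$\nu_t(m_\rho\le u)\lesssim\min\{1,\ u^{g-\eta}\rho^{-3q}\}.$$
Since $\alpha q<g$, we can choose $\eta$ so small that
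$$\delta:=3-\eta-\frac{3\alpha q}{g-\eta}>0.$$
In particular $\alpha q<g-\eta$, and integrating the tail bound gives
$$\int m_\rho^{-\alpha q}\,d\nu_t\lesssim\rho^{-3\alpha q^2/(g-\eta)}.$$
By Lemma 2 and Minkowski's inequality,
$$\|f\|_{L^q(\nu_t)}\lesssim\sum_{\rho\in\{1,\rho_0,\rho_0^2,\dots\}}\rho^\delta<\infty.\qquad∎$$

### A.4 Upper Bound on the Prior Mass

Let $\kappa=3r-1+\min\{\alpha q,g(q)\}$. Let $\mathcal M_\epsilon\subset\Theta^K$ be the set of component parameters arranged as in Theorem 2(2), with strict inequalities, so that it is relatively open.

**Lemma 5.** *For $D$ sufficiently large, every $\eta\in(0,\kappa)$ and all $t>0$,*
$$\Pi(\Delta_D\le t)\lesssim t^{\kappa-\eta}.$$
*If $\alpha<\alpha_c(q)$, this holds with $\eta=0$. If $\alpha>\alpha_c(q)$ and $\epsilon>0$, there are $D$ and $\delta>0$ such that*
$$\Pi(\Delta_D\le t,\ \theta\notin\mathcal M_\epsilon)\lesssim t^{\kappa+\delta}.$$

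*Proof.* It suffices to consider small $t$. Take $J\ge k(q)$ large enough for Lemma 1. Cover $\Theta^K$ by finitely many of the neighbourhoods from that lemma, each of radius less than $1/2$, and take the largest $D$.

Work in one such neighbourhood, and suppose $\Delta_D\le t$. Then $|M_{i,j}|\lesssim t$ for $j\le J$. The case $j=0$ has two consequences:

- Each cluster $I_i$ with $i\le r$ contains a component of weight at least $c_*=\min_{i\le r} a_i^0/(2K)$. In particular, the event is empty if one of these clusters is empty.
- Each component in the other clusters has weight $O(t)$.

Let $q_i=|I_i|-1$ for $1\le i\le r$, and let $q_0$ count the components in the other clusters. Then $q_0+\dots+q_r=q$.

To separate the clusters, put $b=sa$ with $s\in[1,1+t]$. This changes the local moments by $O(t)$. The measure $\prod_\ell b_\ell^{\alpha-1}db_\ell$ is a constant multiple of $s^{K\alpha-1}ds$ times the Dirichlet law. Summing over the choices of heavy components, the prior mass of the event in this neighbourhood is
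$$\lesssim t^{-1}\,t^{\alpha q_0}\prod_{i=1}^r\mathcal V_{q_i}(Ct)\lesssim t^{\,3r-1+\alpha q_0+\sum_{i=1}^r\min\{\alpha q_i,\,g(q_i)\}-\eta}.\tag{10}$$
Since $\alpha_c$ is decreasing, each of the $q$ redundant components contributes at least $\min\{\alpha,\alpha_c(q)\}$ to the exponent. This proves the first claim. If $\alpha<\alpha_c(q)$, Lemma 4 applies to every cluster without the loss $\eta$.

For the last claim, cover the compact set $\Theta^K\setminus\mathcal M_\epsilon$ by neighbourhoods centred in it. Whenever the event in such a neighbourhood is nonempty, $q_i<q$ for all $1\le i\le r$. Since $\alpha>\alpha_c(q)$ and $\alpha_c$ is strictly decreasing, every redundant component then contributes strictly more than $\alpha_c(q)$ in (10). Take $\eta$ small. ∎

### A.5 Lower Bound on the Prior Mass

Let $\kappa_0=r(d+1)-1$ and
$$G_k=\frac1k\left[N(N+2)q+\sum_{m=3}^{k-1}(k-m)\binom{N+m-1}{m}\right].$$
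For positive weights $b_0,\dots,b_q$ summing to one, and arbitrary $\xi_\ell\in\mathbb R^d$, consider the map
$$\Psi(b,\xi)=\Big(\sum_{\ell=0}^qb_\ell h_j(\xi_\ell)\Big)_{1\le|j|<k}.$$
Call $k\ge3$ *attainable* if $\Psi$ has a zero at which its differential is surjective.

**Lemma 6.** *For small $t$, we have $\Pi(\mathrm{KL}\le t^2)\gtrsim t^{\kappa_0+\alpha q}$. If $k$ is attainable, we also have $\Pi(\mathrm{KL}\le t^2)\gtrsim t^{\kappa_0+G_k}$.*

*Proof.* Write $|\xi|_*=|\mu|+|v|^{1/2}$. Let $U_i$ be a small $|\cdot|_*$-ball about $\theta_i^0$. Apply Taylor's theorem along $s\mapsto\theta_i^0+(s\mu,s^2v)$, and identify the coefficients from (2) using characteristic functions. For $\theta_i^0+\xi\in U_i$ this gives
$$\Big|\varphi_{\theta_i^0+\xi}(x)-\sum_{|j|<k}\frac{h_j(\xi)}{j!}\partial_\mu^j\varphi_{\theta_i^0}(x)\Big|\lesssim|\xi|_*^k\,(1+|x|)^{2k}\sup_{U_i}\varphi_\theta(x).$$
If $U_i$ is small enough, $(\sup_{U_i}\varphi_\theta)^2/\inf_{U_i}\varphi_\theta$ has Gaussian tails.

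Suppose the components are split into clusters $I_1,\dots,I_r$, where cluster $i$ lies in $U_i$ and has total weight at least $a_i^0/2$. Use $\mathrm{KL}(p_0\|p_w)\le\int(p_0-p_w)^2/p_w$. Then apply $(\sum x_i)^2/\sum y_i\le\sum x_i^2/y_i$ across clusters. We obtain
$$\mathrm{KL}^{1/2}\lesssim\sum_{i\le r}\Big(\sum_{|j|<k}|M_{i,j}|+\sum_{\ell\in I_i}a_\ell|\theta_\ell-\theta_i^0|_*^k\Big).\tag{11}$$

*Emptying.* Let $r$ components and their weights lie within $O(t)$ of the truth. Let the other $q$ lie in $U_1$ and have weights at most $t$. This set has prior mass $\gtrsim t^{\kappa_0+\alpha q}$, and (11) with $k=3$ is $O(t)$.

*Merging.* Give each true component other than the first a single fitted component, with parameters and weight within $t$ of the truth. This contributes $t^{(r-1)(d+1)}$.

Put the remaining $q+1$ components at $\theta_1^0+(\rho\mu_\ell,\rho^2v_\ell)$, where $\rho=t^{1/k}$, and give them relative weights $b$. Restrict $(b,\xi)$ to a small fixed neighbourhood of the given zero of $\Psi$. All weights are then bounded below, and so is the prior density. Since $\Psi$ is a submersion there, the conditions $|\Psi_j|\le t\rho^{-|j|}$ define a set of volume $\gtrsim\prod_jt\rho^{-|j|}$. On this set, (11) is $O(t)$. The total prior mass is
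$$\gtrsim t^{(r-1)(d+1)}\,\rho^{N(N+2)(q+1)}\prod_{1\le|j|<k}\frac t{\rho^{|j|}}=t^{\kappa_0+G_k}.$$
Here the factors with $|j|\le2$ multiply to $t^d\rho^{-N(N+2)}$. In both constructions, rescaling $t$ by a constant finishes the proof. ∎

### A.6 From Prior Mass to Free Energy

We use the prior mass and testing method (Ghosal et al., 2000), with a test based on moments.

**Lemma 7.**

1. *If $\Pi(\mathrm{KL}\le t^2)\gtrsim t^\gamma$ for small $t$, then $Z_n^{-1}=O_P(n^{\gamma/2})$.*
2. *Let $E_n$ be deterministic sets. If $\Pi(E_n\cap\{\Delta_D\le t\})\le C_nt^\gamma$ for all $t\ge n^{-1/2}$, then $Z_n(E_n)=O_P(C_nn^{-\gamma/2})$.*

*Proof.* (1) Let $S=\{\mathrm{KL}\le1/n\}$ and $Y=\log(Z_n(S)/\Pi(S))$. Jensen's inequality gives $\mathbb EY\ge-1$, and $\mathbb Ee^Y=1$ gives $\mathbb EY^+\le1$. Hence $\mathbb EY^-\le2$, and $Z_n\ge\Pi(S)e^{-O_P(1)}$.

(2) Let $A_n$ be the event that all empirical moments of order at most $D$ lie within $R/\sqrt n$ of those of $p_0$. It has probability at least $1-C/R^2$.

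If $\sqrt n\Delta_D(w)\ge2R$, then on $A_n$ some empirical moment is at least $\Delta_D(w)/2$ from its mean under $p_w$. For even $m$, the $m$th central moment of each empirical moment is $O(n^{-m/2})$, uniformly in $w$. Markov's inequality thus gives
$$\mathbb P_w(A_n)\le C_{R,m}(1+\sqrt n\Delta_D(w))^{-m}.$$
Take $m>\gamma$ and sum over dyadic ranges of $\Delta_D$:
$$\mathbb E[\mathbf 1_{A_n}Z_n(E_n)]=\int_{E_n}\mathbb P_w(A_n)\,\Pi(dw)\lesssim\sum_{l\ge0}2^{-lm}C_n(2^ln^{-1/2})^\gamma\lesssim C_nn^{-\gamma/2}.$$
The constants depend on $R$. Since $R$ can be arbitrarily large, the claim follows. ∎

### A.7 Proof of Theorem 1

For $N=1$ we have $\kappa_0=3r-1$ and $G_{k(q)}=g(q)$. We check that $k=k(q)$ is attainable when $q\ge1$. As in Wu & Yang (2020), we match moments by Gaussian quadrature.

Let $(b_\ell,\mu_\ell)$ be the Gauss–Hermite rule for $\mathcal N(0,1)$ with $q+1$ nodes, and take $v_\ell=-1$. The rule has positive weights and is exact up to degree $2q+1$. By (4), $k-1\le2q+1$, so
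$$\Psi_j=\sum_\ell b_\ell\mathrm{He}_j(\mu_\ell)=0\qquad(1\le j<k).$$
Suppose $(c_j)$ annihilates the differential of $\Psi$, and put $R=\sum_{j=1}^{k-1}c_j\mathrm{He}_j$. Varying the weights shows that $R$ takes the same value at every node. Varying the nodes shows that $R'$ vanishes at each. Thus $R$ minus a constant has $q+1$ double roots and degree at most $2q+1$. So $R$ is constant and $c=0$, which proves attainability.

Lemma 6, Lemma 5 and (5) now give, for small $t$ and every small $\eta>0$,
$$t^\kappa\lesssim\Pi(\mathrm{KL}\le t^2)\lesssim t^{\kappa-\eta}.$$
Hence $\lambda=\kappa/2$. By Lemma 7,
$$Z_n^{-1}=O_P(n^{\kappa/2}),\qquad Z_n=O_P(n^{-(\kappa-\eta)/2}).\tag{12}$$
We may take $\eta=0$ when $\alpha<\alpha_c(q)$. Both statements about $F_n$ follow. ∎

## B Emptying and Merging

*Proof of Theorem 2.* Write $\Pi_\alpha$ for the prior with Dirichlet parameter $\alpha$. Take $D$ large enough for every use of Lemma 5 below, and write $\Delta=\Delta_D$. By (12), a set $E_n$ has vanishing posterior probability if $Z_n(E_n)=o_P(n^{-\kappa/2})$.

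(1) Let $L_n\to\infty$. We exclude three sets using Lemma 7(2).

First, choose $\delta>0$ with $\alpha+\delta<\alpha_c(q)$. The density of $\Pi_{\alpha+\delta}$ with respect to $\Pi_\alpha$ is proportional to $(\prod_\ell a_\ell)^\delta$. Lemma 5 gives
$$\Pi_\alpha\Big(\prod_\ell a_\ell\ge L_nn^{-q/2},\ \Delta\le t\Big)\lesssim(L_nn^{-q/2})^{-\delta}\,t^{\kappa+q\delta}.$$
So the set $\{\prod_\ell a_\ell\ge L_nn^{-q/2}\}$ contributes $O_P(L_n^{-\delta}n^{-\kappa/2})$ to $Z_n$.

Second, suppose $a_K\le L_n^{-1}n^{-1/2}$. Delete this component and renormalize the weights. The result is independent of $a_K$ and has the prior of the model with $K-1$ components. Its moments differ from the original ones by $O(a_K)$. Since $\alpha<\alpha_c(q-1)$, Lemma 5 gives, for $t\ge n^{-1/2}$,
$$\Pi_\alpha(a_K\le L_n^{-1}n^{-1/2},\ \Delta\le t)\lesssim(L_n^{-1}n^{-1/2})^\alpha\,t^{\kappa-\alpha}.$$
So $\{a_K\le L_n^{-1}n^{-1/2}\}$ contributes $O_P(L_n^{-\alpha}n^{-\kappa/2})$. By symmetry, the same holds for each weight.

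Third, for fixed $t_0>0$, the set $\{\Delta>t_0\}$ satisfies the hypothesis of Lemma 7(2) for every $\gamma$, with $C_n=t_0^{-\gamma}$. For small $t_0$, the proof of Lemma 5 shows that at least $r$ weights are at least $c_*$ outside this set.

Outside all three sets, each of the $q$ smallest weights is at least $L_n^{-1}n^{-1/2}$, and their product is at most $c_*^{-r}L_nn^{-q/2}$. Each is therefore at most $c_*^{-r}L_n^qn^{-1/2}$. Take $L_n=(c_*^rM_n)^{1/q}$.

(2) Choose $\delta>0$ with $\alpha-\delta>\alpha_c(q)$. The exponent $\kappa$ is the same for $\alpha$ and $\alpha-\delta$. Since $\prod_\ell a_\ell\le\min_\ell a_\ell$,
$$\Pi_\alpha(\min_\ell a_\ell\le n^{-\epsilon},\ \Delta\le t)\lesssim n^{-\epsilon\delta}\,\Pi_{\alpha-\delta}(\Delta\le t)\lesssim n^{-\epsilon\delta}t^{\kappa-\eta}.$$
For $\eta<2\epsilon\delta$, Lemma 7(2) shows that $\{\min_\ell a_\ell\le n^{-\epsilon}\}$ contributes $o_P(n^{-\kappa/2})$. The last claim of Lemma 5 gives the same conclusion for $\{\theta\notin\mathcal M_\epsilon\}$. ∎

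## C Higher Dimensions

**Lemma 8.** *If $k$ is attainable, then $2\lambda^+\le\kappa_0+G_k$. If also $G_k<\alpha q$, then emptying fails.*

*Proof.* The first claim is Lemma 6.

For the second, first consider the model with exactly $r$ components. By Lemma 1, for large $D$ and small $t$, the condition $\Delta_D\le t$ forces each true cluster to contain one component. Its local moments of order at most two then place its weight and parameters within $O(t)$ of the truth. So this condition has prior mass $\lesssim t^{\kappa_0}$.

Now let $E_n$ be the set where the $q$ smallest weights sum to at most $\tau=n^{-1/2+\epsilon}$. Delete those components and renormalize, summing over the possible index sets. For $t\ge n^{-1/2}$ this gives
$$\Pi(E_n\cap\{\Delta_D\le t\})\lesssim\tau^{\alpha q}(t+\tau)^{\kappa_0}\lesssim n^{\epsilon(\kappa_0+\alpha q)}\,t^{\kappa_0+\alpha q}.$$
By Lemmas 6 and 7, the posterior probability of $E_n$ is
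$$O_P\big(n^{\epsilon(\kappa_0+\alpha q)-(\alpha q-G_k)/2}\big),$$
which tends to zero for small $\epsilon$. ∎

*Proof of Theorem 3.* Let $\Lambda_k=\binom{N+k}N$ be the number of monomials of degree at most $k$.

(1) *Upper bound.* We claim that $k\ge3$ is attainable if $q+1\ge2\Lambda_{k-1}$. Take $v_\ell=-I$ for all $\ell$. Then $\Psi=0$ says that $(b_\ell,\mu_\ell)$ is a cubature rule for $\mathcal N(0,I)$ that is exact in degrees below $k$.

The Gaussian has full support, so its moment vector is interior to the convex hull of $\{(\mu^j)_{1\le|j|<k}:\mu\in\mathbb R^N\}$. Put small positive weights on $q+1-\Lambda_{k-1}$ nodes that do not all lie in the zero set of a nonzero polynomial of degree below $k$. By Carathéodory's theorem, the rule can be completed with $\Lambda_{k-1}$ further nodes, repeating nodes if needed to keep all weights positive. The differential of $\Psi$ in the weights alone is then surjective, which proves the claim.

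Take $k=\lceil q^{1/(N+1)}\rceil$. For large $q$ it is attainable, and
$$G_k=O(q/k+k^N)=O(q^{N/(N+1)}).$$
This is eventually less than $\alpha q$. Lemma 8 gives both the upper bound and the failure of emptying.

*Lower bound.* Let $k\ge1/(2\alpha)$. The polynomials $h_j$ with $|j|\le k$ are linearly independent and have degree at most $k$. The Remez inequality (Brudnyi & Ganzburg, 1973), applied on a box containing $\Theta$, shows that $P=\sum_{|j|\le k}p_jh_j$ satisfies
$$|\{\theta\in\Theta:|P(\theta)|\le y\|p\|\}|\lesssim y^{1/k}.$$
Hence
$$\int_\Theta|1-\mathrm iP|^{-\alpha}\,d\theta\lesssim(1+\|p\|)^{-1/(2k)}.$$
Pass to independent weights as in Lemma 5, at the cost of a factor $t^{-1}$. Bound their measure by a constant times $b^{\alpha-1}e^{-b}\,db$, and apply (9) to the moments of order at most $k$, centred at those of $p_0$. This gives
$$\Pi(\Delta_k\le t)\lesssim t^{\Lambda_k-1}\int_{\mathbb R^{\Lambda_k}}(1+\|p\|)^{-K/(2k)}\,dp.$$
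The integral is finite when $K>2k\Lambda_k$. In that case, (5) gives $2\lambda^-\ge\Lambda_k-1$. For large $q$, we can take $k$ of order $q^{1/(N+1)}$, which proves the lower bound.

(2) Since $(N+1)(N+2)\ge6N$, the hypothesis implies $q>N$. We check that $k=4$ is attainable. Take equal weights, and means $\mu_\ell$ that sum to zero and affinely span $\mathbb R^N$. Put $Q_\ell(z)=z^\top v_\ell z/2$. The terms of degrees two and three in $\sum_\ell b_\ell\exp(\mu_\ell^\top z+Q_\ell(z))$ are affine in the $Q_\ell$, with linear part
$$(Q_\ell)_\ell\mapsto\Big(\sum_\ell b_\ell Q_\ell,\ \sum_\ell b_\ell(\mu_\ell^\top z)Q_\ell\Big).$$
This map is onto the pairs consisting of a quadratic and a cubic form. Indeed, every cubic form is $\sum_iz_iR_i(z)$ for some quadratic forms $R_i$, and the vectors $(1,\mu_\ell)$ span $\mathbb R^{N+1}$. We can therefore choose the $v_\ell$ so that $\Psi=0$. The term of degree one does not involve the $v_\ell$ and is surjective in the means, so the full differential is surjective.

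Finally,
$$G_4=\frac14\left[N(N+2)q+\binom{N+2}3\right]=q\alpha_*.$$
The inequality $\alpha_*<N(N+3)/4=d/2$ is equivalent to $q>(N+1)(N+2)/6$. For $\alpha>\alpha_*$, Lemma 8 shows that emptying fails. ∎
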